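# Limits on the Bias of Bayesian Value Function Estimation

Claude

*Autonomous unpublished manuscript*

**Keywords:** Markov Processes, Policy Evaluation, Bias, Bayesian Estimation, Lower Bounds

## Abstract

We ask how far the choice of prior can reduce the worst-case frequentist bias of the posterior mean of a value function. Rewards are known, values are scaled to $[0,1]$, and the horizon is $H=1/(1-\alpha)$. A prescribed number of independent transitions, at least $N$, is observed out of each state. We show that multiplying the noninformative Dirichlet prior by $\det(I-\alpha P)^2$ gives bias $O(H^2/N^2)$ for any number of states. For the converse, let $\alpha\ge1/2$ and $N\ge H$, and let the two smallest sample sizes lie in $[N,2N]$. Then every prior that is independent across states has bias $\Omega(H/N)$, and every prior whatsoever has bias $\Omega(1/N^2)$ at fixed $\alpha$. For two states sampled $N$ and $2N$ times, the latter bound is $\Omega(H^2/N^2)$. The priors in the lower bounds need not be smooth and may depend on $N$.

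## 1. Introduction

Mannor, Simester, Sun and Tsitsiklis (2004; 2007) derived second order approximations for the bias of a value function computed from an empirical model. Their classical analysis finds that the expected plug-in estimate exceeds the true value by a vector $\beta$. Their Bayesian analysis uses Dirichlet priors that are independent across states, as in Strens (2000). It finds that the posterior mean exceeds the plug-in estimate by essentially the same $\beta$. The two approaches therefore suggest opposite corrections, and the posterior mean has about twice the bias of the plug-in estimate.

The data do not force this bias. A trajectory can be simulated for $N$ steps without reusing a sample, so a truncated Monte Carlo estimate has exponentially small bias. We study how much of the bias can be removed within the Bayesian approach.

Let $\varepsilon=\min(1,H/N)$. For known rewards and prescribed sample sizes, we obtain three results on the scaled value function. The two lower bounds assume that $\alpha\ge1/2$ and that the two smallest sample sizes are within a factor of two.

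1. No prior that is independent across states improves on the order $\varepsilon$ of the Dirichlet prior.
2. One explicit correlated prior has bias $O(\varepsilon^2)$, for all chains and rewards at once. The constant does not depend on the number of states.
3. No prior has bias $o(1/N^2)$ at fixed $\alpha$. The dependence on $H$ in the second result is also optimal, already for two states sampled $N$ and $2N$ times.

The closest earlier work concerns asymptotically unbiased priors. Hartigan (1965) derived differential equations for a smooth prior to cancel the $1/N$ term of the bias. Sakai et al. (2025) extended them beyond i.i.d. models and characterized their solvability by an integrability condition. Our prior is asymptotically unbiased in this sense. That theory treats smooth priors in fixed dimension, and it stops at the $1/N$ term. Our upper bound is nonasymptotic and dimension-free. Our lower bounds cover arbitrary priors, and they show that integrability fails at the next order.

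The lower bounds start from the identity behind the classical fact that an unbiased posterior mean has zero Bayes risk (Blackwell & Girshick, 1954). Ritov et al. (2014) bounded from below the bias of posterior means under priors on a bounded interval, and showed that such biases accumulate across coordinates. Determinant weights were used to correct the bias of a matrix inverse by Dereziński and Mahoney (2019). Grünewälder and Obermayer (2011) studied the conflict between unbiased value estimation and the Bellman equation.

Sec. 2 defines the problem, and Sec. 3 works through a two-state example. Sec. 4 proves the upper and lower bounds. Sec. 5 draws a consequence for processes with many states, and Sec. 6 lists what remains open.

## 2. The Model

### 2.1. Problem Setup

A Markov process has $m$ states, an unknown transition matrix $P$, a known reward vector $R\in[0,1]^m$, and a discount factor $\alpha\in(0,1)$. We write
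$$H=\frac1{1-\alpha},\quad X=(I-\alpha P)^{-1},\quad W=X/H,\quad V=WR,\quad D=\det(I-\alpha P).$$
The matrix $W$ is stochastic, $D>0$, and $V\in[0,1]^m$ is the value function divided by $H$.

We observe $N_i\ge1$ transitions out of state $i$, all independent, of which $N_{ij}$ lead to $j$. Let $N=\min_iN_i$, $\varepsilon=\min(1,H/N)$, and $\hat P_{ij}=N_{ij}/N_i$. A hat on any other quantity denotes evaluation at $\hat P$. In this setting the bias term of Mannor et al. (2004) is
$$\beta=\alpha^2XQV,\qquad Q_{ij}=\frac{P_{ij}}{N_i}\Big(X_{ji}-\sum_kP_{ik}X_{ki}\Big).$$

A *prior* $\Pi$ is a probability measure on stochastic matrices that gives every array of counts positive probability. It may depend on $m$, $\alpha$ and the $N_i$. With $\tilde V$ the posterior mean of $V$, the quantity of interest is
$$B(\Pi)=\sup_{P,R}\big\|\mathbb E_P[\tilde V]-V\big\|_\infty .$$
The letters $c,C$ denote positive constants that may change from line to line.

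### 2.2. Two Types of Priors

1. *Product priors* make the rows of $P$ independent. The law of each row is arbitrary.

2. *Correlated priors* have no such restriction. We will use the family
$$\Pi_s(dP)\propto D^s\prod_{i,j}P_{ij}^{-1}\,dP,\qquad s\in\{0,1,2\}.$$
Under the product prior $\Pi_0$, the posterior rows are independent Dirichlet$(N_{i1},\dots,N_{im})$ vectors, with $P_{ij}=0$ when $N_{ij}=0$. The posterior under $\Pi_s$ is this law reweighted by $D^s$. We denote its expectation by $\mathbb E_s$.

Although $\Pi_s$ is improper, its posteriors are the weak limits of those of the proper priors proportional to $D^s\prod P_{ij}^{a-1}$ as $a\downarrow0$. There are finitely many arrays of counts, so our bounds on $B(\Pi_s)$ also hold for these proper priors when $a$ is small enough.

By the matrix-forest theorem (Chebotarev & Agaev, 2002), $D$ is a sum over rooted spanning forests, with weight $\alpha P_{ij}$ for each edge and $1-\alpha$ for each root. Thus $\Pi_2$ adds the edges of two random forests to the observed counts.

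## 3. An Illustration

Take $m=2$, $R=(0,1)$ and $\alpha\ge1/2$. Put $\eta=(1-\alpha)/\alpha\in(0,1]$, and write $P_{12}=\eta q_1$ and $P_{21}=\eta q_2$. With $S=1+q_1+q_2$, we have $D=S/H^2$ and
$$(V_1,\,1-V_2)=f(q):=q/S. \tag{1}$$

Let $v_i=\hat q_i(1/\eta-\hat q_i)/(N_i+1)$ be the posterior variance of $q_i$ under $\Pi_0$. Then
$$\mathbb E_1[f_i]=\frac{\hat q_i}{\hat S},\qquad \mathbb E_2[f_i]=\frac{\hat q_i\hat S+v_i}{\hat S^2+v_1+v_2}.$$
One power of the determinant returns the plug-in estimate exactly. The second power supplies a correction.

For example, at $q=(1,0)$ we have $V_1=1/2$ and $\beta_1=-(H-2)/(8N_1)$. As shown below, the leading biases under $\Pi_0$, $\Pi_1$ and $\Pi_2$ are $2\beta_1$, $\beta_1$ and $0$. The same two-state family will give the lower bounds.

## 4. Two Bounds

### 4.1. The Upper Bound

All constants in this subsection are absolute. Let $\xi_0,\xi_1,\dots$ be the chain, and let $\tau$ be an independent time with $\Pr(\tau\ge n)=\alpha^n$. Define
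$$G_k=X_{kk}\in[1,H],\qquad h_{ak}=X_{ak}/G_k,\qquad \delta_{ka}=G_k(1-\alpha h_{ak}).$$
Here $h_{ak}$ is the probability that the chain started at $a$ visits $k$ by time $\tau$. It does not depend on row $k$ of $P$. We have
$$0<\delta_{ka}\le G_k,\qquad \delta_{kk}\le1,\qquad \sum_aP_{ka}\delta_{ka}=1,\qquad \sum_kh_{ik}G_k=H. \tag{2}$$
Hence $L_{ka}=P_{ka}\delta_{ka}$ is a stochastic matrix. Direct substitution gives
$$Z:=\operatorname{diag}(1/N_i)(P-L)=\alpha Q,\qquad \beta=\alpha XZV.$$
In particular $\|ZV\|_\infty\le1/N$ and $\|\beta\|_\infty\le H/N$.

For $\zeta\in\mathbb C^m$ with zero sum, let $P^{k,\zeta}$ be $P$ with $\zeta$ added to row $k$. Let $\nabla_k\psi[\zeta]$ be the derivative of $\psi$ in that direction. The rank-one update formulas read
$$D(P^{k,\zeta})=D\,(1+\zeta\cdot\delta_k),\qquad V(P^{k,\zeta})=V+\alpha X_{\cdot k}\frac{\zeta\cdot V}{1+\zeta\cdot\delta_k}. \tag{3}$$

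We first give an exact form of the Bayesian approximation of Mannor et al. (2004). The case $s=1$ is a version of the determinantal averaging identity of Dereziński and Mahoney (2019).

**Proposition 4.1** *For all data, $\ \mathbb E_s[V]=\hat V+(1-s)\,\alpha\hat X\,\mathbb E_s[ZV]$.*

**Proof.** For smooth $\psi$, the Dirichlet law satisfies
$$N_k\,\mathbb E_0[(P_{ka}-\hat P_{ka})\psi]=\mathbb E_0\big[P_{ka}\nabla_k\psi[e_a-P_k]\big].$$
This follows for monomials from the Dirichlet moments, and in general by approximation. By Eqs. (2) and (3), $\nabla_k\log D\,[e_a-P_k]=\delta_{ka}-1$. Replacing $\psi$ by $D^s\psi$ therefore gives
$$\mathbb E_s[(P_{ka}-\hat P_{ka})\psi]=\mathbb E_s\Big[\frac{P_{ka}}{N_k}\nabla_k\psi[e_a-P_k]-sZ_{ka}\psi\Big]. \tag{4}$$
Take $\psi=V_a$ and sum over $a$. Since
$$\sum_aP_{ka}\,\alpha X_{ak}(V_a-P_k\cdot V)=((P-L)V)_k,$$
we get $\mathbb E_s[(P-\hat P)V]=(1-s)\mathbb E_s[ZV]$. Substitute this in $V=\hat V+\alpha\hat X(P-\hat P)V$. □

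To control remainders without a factor of $m$, we measure perturbations of row $k$ in the norm
$$|\zeta|_k=\sum_a|\zeta_a|(1+\delta_{ka}).$$
Let $F$ be a matrix or column vector whose entries are polynomials in $P$ and $1/D$. We call $F$ *tame* if, for every stochastic $P$, its rows satisfy $\|F_i\|_1\le C$ and there are numbers $\omega_{ik}=\omega_{ik}(P)\le C$ such that
$$\sup_{|\zeta|_k\le1/2}\|F_i(P^{k,\zeta})-F_i(P)\|_1\le\omega_{ik},\qquad \sum_k\omega_{ik}G_k\le CH .$$

**Lemma 4.1** *The vectors $NZV$ and $(N/H)\beta$ are tame.*

**Proof.** Sums of tame functions are tame. So is a product $FF'$, with weights $C\omega_{ik}+\sum_j|F_{ij}|\omega'_{jk}$. The constants $R$ and $\operatorname{diag}(N/N_i)$ are tame, and so is $P$, with $\omega_{ik}=\mathbf 1\{i=k\}$. It remains to treat $F=W$ and $F=L$.

In both cases $DF$ is affine in each row of $P$. For $W$ this is the adjugate formula. For $L$, Eq. (3) shows that $D\delta_{ij}$ is the value of $D$ when row $i$ of $P$ is replaced by $e_j$. Let $F^a$ be the value of $F$ when row $k$ is replaced by $e_a$. Then
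$$F(P^{k,\zeta})-F(P)=\frac{\sum_a\zeta_a\delta_{ka}\,(F^a-F(P))}{1+\zeta\cdot\delta_k}. \tag{5}$$

Start the chain at $i$. The row $W_i$ is the law of $\xi_\tau$. The row $L_i$ is the law of $\xi_{\sigma+1}$, where $\sigma\le\tau$ is the time of the last visit to $i$. Indeed, summing over $\sigma$ gives the probability $G_iP_{ij}(1-\alpha h_{ji})$.

Changing row $k$ does not affect $\xi_0,\dots,\xi_{\tau+1}$ unless $k$ is visited by time $\tau$. Hence $\|F^a_i-F_i\|_1\le2h_{ik}$. By Eqs. (5) and (2), we may take $\omega_{ik}=2h_{ik}$. □

**Lemma 4.2** *Let $N\ge16H$ and let $F$ be a tame vector. Then:*

*i. $\|\mathbb E_P[F(\hat P)]-F(P)\|_\infty\le CH/N$. The same holds if one row of $\hat P$ is replaced by the true row.*

*ii. For all data, $\|\mathbb E_s[F]-F(\hat P)\|_\infty\le CH/N$.*

**Proof.** Fix a component $\phi=F_i$. Write $\omega_k=\omega_{ik}$ and $\partial_{ka}\phi=\nabla_k\phi[e_a-e_k]$. By Eq. (2), $|e_a-e_k|_k\le3+\delta_{ka}$, and any difference of two probability vectors has norm at most $4G_k$.

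By Eq. (3), $\phi(P^{k,\zeta})$ is holomorphic on $|\zeta|_k\le1/2$. Cauchy's estimates give, at all points with $|\zeta|_k\le1/4$,
$$|\partial_{ka}\phi|\le C\omega_kG_k,\qquad \big|\nabla_k\partial_{ka}\phi[\zeta']\big|\le C\omega_k(3+\delta_{ka})\,|\zeta'|_k. \tag{6}$$

For (i) we use an exchangeable pair, as in Stein's method. Let $P(t)=P+t(\hat P-P)$. Let $J$ be a uniformly chosen one of the $N_k$ observed successors of $k$, and let $J'$ be a fresh successor. Then
$$\frac d{dt}\mathbb E\,\phi(P(t))=\sum_k\mathbb E\big[\partial_{kJ}\phi(P(t))-\partial_{kJ'}\phi(P(t))\big].$$
Exchanging $J$ with $J'$ preserves the joint law. It adds $t(e_{J'}-e_J)/N_k$ to row $k$ of $P(t)$, a perturbation of norm at most $4tG_k/N\le1/4$. Make this exchange in the second term. By Eq. (6), the $k$th summand has absolute value at most
$$\frac CN\,\mathbb E\big[\omega_kG_k\,t(3+\delta_{kJ})\big],$$
with all quantities evaluated at $P(t)$. Since $t\hat P\le P(t)$ entrywise, Eq. (2) gives $\mathbb E[t\delta_{kJ}\mid\hat P]\le1$. Summing over $k$ and integrating over $t\in[0,1]$ proves the bound. Holding one row fixed only removes a summand.

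For (ii), let $P$ be a posterior draw and put $P(t)=\hat P+t(P-\hat P)$. Then
$$\frac d{dt}\mathbb E_s\,\phi(P(t))=\sum_{k,a}\mathbb E_s\big[(P_{ka}-\hat P_{ka})\,\partial_{ka}\phi(P(t))\big].$$
Apply Eq. (4), and then Eq. (6) at $P(t)$. The absolute value is at most
$$C\sum_k\mathbb E_s\Big[\omega_kG_k\sum_a\Big(\frac{tP_{ka}(3+\delta_{ka})}N+|Z_{ka}(P)|\Big)\Big].$$
This is at most $CH/N$, because $tP\le P(t)$ and $\sum_a|Z_{ka}|\le2/N$. □

**Lemma 4.3** *If $N\ge16H$, then $\|\mathbb E_P[\hat V]-V-\beta\|_\infty\le CH^2/N^2$.*

**Proof.** Fix $k$ and condition on the other rows of $\hat P$. Let $\circ$ denote evaluation at $\hat P$ with row $k$ replaced by $P_k$. Put
$$\zeta=\hat P_k-P_k,\qquad G=G_k^\circ,\qquad A=\zeta\cdot\delta_k^\circ,\qquad A'=G\,\zeta\cdot V^\circ.$$
By Eq. (3),
$$G\,\zeta\cdot\hat V=\frac{A'}{1+A}=A'-AA'+A^2A'-A^3A'+A^4\frac{A'}{1+A}. \tag{7}$$

Whatever row $k$ is, $|V_a-V_k|\le1-h^\circ_{ak}\le\delta^\circ_{ka}/G$. This has two consequences. First,
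$$|A'/(1+A)|\le(\hat P_k+P_k)\cdot\delta_k^\circ=2+A.$$
Second, $A$ and $A'$ are averages of $N_k$ independent centered variables, each bounded by $2G$ and of variance at most $G$. Hence $|\mathbb E[A^2A']|\le2G^2/N^2$. By Bernstein's inequality, the fourth and fifth absolute moments of $A$ and $A'$ are at most $CG^2/N^2$.

Finally, $\mathbb E[A']=0$ and $-\mathbb E[AA']=G\,(Z^\circ V^\circ)_k$. So Eq. (7) shows that the conditional mean of $\zeta\cdot\hat V$ is $(Z^\circ V^\circ)_k+O(H/N^2)$. Averaging over the other rows, with Lemmas 4.1 and 4.2(i), gives
$$\mathbb E_P[(\hat P-P)\hat V]=ZV+O(H/N^2).$$
The claim follows from $\hat V-V=\alpha X(\hat P-P)\hat V$. □

**Proposition 4.2** *For all $m$, $\alpha$, $P$, $R\in[0,1]^m$ and sample sizes, the posterior mean under $\Pi_s$, $s\in\{0,1,2\}$, satisfies*
$$\big\|\mathbb E_P[\tilde V]-V-(2-s)\beta\big\|_\infty\le CH^2/N^2 .$$
*In particular, $B(\Pi_0)\le C\varepsilon$ and $B(\Pi_2)\le C\varepsilon^2$.*

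**Proof.** The bias is at most $1$ and $\|\beta\|_\infty\le H/N$, so we may assume $N\ge16H$. Prop. 4.1 and Lemma 4.2(ii), applied to $NZV$, give
$$\tilde V=\hat V+(1-s)\hat\beta+O(H^2/N^2).$$
Take expectations. Use Lemma 4.3 for $\hat V$, and Lemma 4.2(i) for $(N/H)\hat\beta$. □

Prop. 4.1 also gives $\|\tilde V-\hat V\|_\infty\le H/N$ for all data. The standard deviation of each coordinate of $\tilde V$ therefore exceeds that of the plug-in estimate by at most $H/N$.

### 4.2. The Lower Bound

An arbitrary prior admits no Laplace expansion. We show instead that small bias forces a prior to resemble $\Pi_2$ locally, and then find a term of order $1/N^2$ that no such prior cancels.

We use the family of Sec. 3, with $N=N_1\le N_2\le2N$. Define
$$\lambda_i=\eta N_i,\qquad \lambda=\lambda_1,\qquad t=1/\lambda,\qquad \kappa_i=\lambda/\lambda_i,\qquad a_i=\kappa_iq_i(1-\eta q_i).$$
The data are $x=(N_{12}/\lambda_1,\,N_{21}/\lambda_2)$. Its coordinates are independent, with means $q_i$ and variances $ta_i$. From Eq. (1),
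$$F_i:=\partial_if=\frac{e_i-f}S,\qquad \partial_{ij}f=-\frac{F_i+F_j}S,\qquad \det(F_1,F_2)=S^{-3}. \tag{8}$$

Let $T(x)$ be the posterior mean of $f$, and let $b(q)=\mathbb E_q[T]-f(q)$. Let $K_\rho=q^0+[-\rho,\rho]^2$, where $q^0=(\frac12,\frac12)$. Write $\|b\|$ for the maximum of $\|b(q)\|_\infty$ on $K_{1/4}$.

The next three lemmas concern a sequence of such problems and priors along which $\lambda\to\infty$ and $(\eta,\kappa_2)$ converges. The limit of $\eta$ may be zero. We suppress the index, and constants do not depend on it.

**Lemma 4.4** *Suppose $\|b\|=O(t)$. Along a subsequence, there are a fixed square $K=K_\rho\subset K_{1/4}$ and positive multiples $\nu$ of the priors with the following properties.*

*i. $\nu(K)\le C$, and $\nu$ converges vaguely on the interior of $K$ to a measure $\nu_\infty\ne0$.*

*ii. For uniformly bounded $\mathbb R^2$-valued functions $g$ supported in a fixed compact subset of that interior,*
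$$\int_K\mathbb E_q\big[g(x)\cdot(T(x)-f(q))\big]\,\nu(dq)=O(e^{-c\lambda}).$$

**Proof.** The likelihood of a parameter $z$ is proportional to
$$\ell(x,z)=\prod_iz_i^{\lambda_ix_i}(1-\eta z_i)^{N_i-\lambda_ix_i}.$$
This formula defines a posterior $\mathbb P^x$, and hence $T(x)$, for every real $x\in K_{1/4}$. Let
$$\Phi(x)=t\log\!\int\!\ell(x,z)\,\Pi(dz),\qquad \Phi_0(x)=t\log\ell(x,x),\qquad u=\lambda(\Phi-\Phi_0).$$
Rescale $\Pi$ so that $u(q^0)=0$. Put $\theta(y)=\log\frac y{1-\eta y}$ and $\Delta_i=\theta(z_i)-\theta(x_i)$. The function $\Phi$ is convex, $\partial_i\Phi_0=\theta(x_i)/\kappa_i$, and
$$\mathbb E^x\big[e^{\lambda_ih\theta(z_i)}\big]=e^{\lambda(\Phi(x+he_i)-\Phi(x))}, \tag{9}$$
$$\partial_iu=\lambda_i\mathbb E^x[\Delta_i],\qquad \partial_i^2u=\lambda_i^2\operatorname{var}^x(\Delta_i)-\lambda_i\theta'(x_i). \tag{10}$$

*Step 1: $\Phi$ has bounded oscillation.* Let $r=1/32$, $M=\max_{K_r}\Phi$, and $q=q^0+7re_i$. The function $(3/4-z_i)/S(z)$ is affine in $f(z)$. It is at most $\mathbf 1\{z_i<3/4\}$, and it equals a positive constant at $z=q$.

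Since $b(q)\to0$ and the data concentrate at $q$, there are data points $x\to q$ with $\mathbb P^x(z_i<3/4)\ge c$. For these points, Eq. (9) with $h=-7r$ gives
$$\Phi(x)\le\Phi(x-7re_i)+C\le M+C.$$
The same argument applies near $q^0-7re_i$, with $(z_i-1/4)/S(z)$ and $h=7r$.

The convex hull of the four resulting points eventually contains $K_{3r}$, so $\Phi\le M+C$ there. If $x^*$ maximizes $\Phi$ on $K_r$, then for every $x\in K_r$,
$$\Phi(x)\ge2\Phi(x^*)-\Phi(2x^*-x)\ge M-C.$$

*Step 2: $u=o(\lambda)$ on $K_{r/2}$.* Along a subsequence, $\Phi-M$ converges locally uniformly inside $K_r$ to a convex function $\Phi_\infty$. Let $q$ be a point of differentiability of $\Phi_\infty$, and let $x\to q$. Apply Markov's inequality to Eq. (9), with small fixed $h$ of either sign. It shows that $\theta(z_i)/\kappa_i\to\partial_i\Phi_\infty(q)$ in posterior probability.

Thus the posterior concentrates at a point $z^*$ that depends only on $q$, and $\mathbb E_q[T]\to f(z^*)$. Since $b(q)\to0$ and $f$ is injective, $z^*=q$. So $\nabla\Phi_\infty=\lim\nabla\Phi_0$ almost everywhere, which proves the claim.

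*Step 3: $u$ is bounded near $q^0$.* Suppose that the oscillation of $u$ on $K_\rho$ is at most $\omega$, where $\rho\le r/2$ and $1\le\omega\le\lambda$. The constants in this step do not depend on $\rho$ or $\omega$.

Let $h=\sqrt{\omega t}$ and $x\in K_{\rho-h}$. By Eq. (9),
$$\mathbb E^x[e^{\pm\lambda_ih\Delta_i}]\le e^{\omega+C\lambda h^2}\le e^{C\omega}.$$
Hence $\mathbb P^x(|\Delta_i|>yh)\le2e^{(C-y)\omega}$ for $y>0$, and $\mathbb E^x|\Delta|^2\le Ch^2$. Eq. (10) now gives
$$|\nabla u|\le C\lambda h,\qquad |\partial_i^2u|\le C\lambda\omega. \tag{11}$$

As a function of $\Delta$, $f(z)$ is bounded and has bounded second derivatives on $|\Delta|\le1$. Its first order Taylor remainder is therefore $O(|\Delta|^2)$ everywhere, and
$$T(x)-f(x)=t\sum_ia_i(x)F_i(x)\,\partial_iu(x)+O(h^2).$$
It follows that $|T(x)-f(x)|\le Ch$. By Eq. (8) we can invert the relation:
$$\nabla u(x)=\lambda J(x)\,(T(x)-f(x))+O(\omega), \tag{12}$$
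where the matrix $J$ is uniformly bounded and Lipschitz.

Let $\rho'=\rho-h-2t^{1/3}$ and $q\in K_{\rho'}$. The event $\mathcal G=\{\|x-q\|_\infty\le t^{1/3}\}$ fails with probability at most $4e^{-c\lambda^{1/3}}$. Average Eq. (12) over $\mathcal G$. Replacing $J(x)$ by $J(q)$ costs $O(\lambda h\sqrt t)=O(\sqrt\omega)$. Moreover, $\mathbb E_q[T(x)-f(x)]=b(q)+O(t)=O(t)$. Therefore
$$\mathbb E_q[\nabla u(x);\mathcal G]=O(\omega).$$

Let $\tilde u=u\mathbf 1_{K_\rho}$ and $\bar u(q)=\mathbb E_q[\tilde u(x)]$. Differentiating the binomial law gives
$$\partial_i\bar u(q)=\lambda_i\,\mathbb E_q\big[\tilde u(x^-+e_i/\lambda_i)-\tilde u(x^-)\big],$$
where $x^-$ is $x$ without the contribution of the last transition out of state $i$. On $\mathcal G$, the difference quotient equals $\partial_iu(x)+O(\omega)$ by Eq. (11). So $|\nabla\bar u|\le C\omega$ on $K_{\rho'}$. Eq. (11) also gives $|\bar u-u|\le C\sqrt\omega$ there. Thus, for some constant $C_0\ge1$,
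$$\operatorname{osc}_{K_{\rho'}}u\le C_0(\rho\,\omega+\sqrt\omega).$$

Start from $\rho_0=\min(r/2,\,1/(4C_0))$ and the bound $\omega=o(\lambda)$ of Step 2. Each application halves $\omega$, as long as $\omega\ge16C_0^2$. The values of $h$ decrease geometrically, so the total loss of radius is $o(1)+O(t^{1/3}\log\lambda)=o(1)$. Hence $|u|\le C$ on $K:=K_{\rho_0/2}$.

*Step 4: the measures.* Let $\nu=t\Pi$. For $x,z\in K$, the ratio $\ell(x,z)/\ell(x,x)$ lies between $e^{-C\lambda|x-z|^2}$ and $e^{-c\lambda|x-z|^2}$. Integrating
$$e^{u(x)}=\int\frac{\ell(x,z)}{\ell(x,x)}\,\Pi(dz)$$
over $x\in K$ gives $\nu(K)\le C$.

Let $x$ range over a compact subset of the interior of $K$. Eq. (9) with small fixed $h$ shows that $\mathbb P^x$ puts mass $O(e^{-c\lambda})$ beyond any fixed distance from $x$. Integrating the last display over $K_{\rho_0/8}$ then gives $\nu(K_{\rho_0/4})\ge c$. Passing to a subsequence proves (i).

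By the definition of a posterior mean, the integral in (ii) vanishes when taken over all $q$. The support of $g$ contains $O(\lambda^2)$ data points. Each has marginal $\nu$-mass at most $te^{u(x)}\le Ct$, and its posterior puts mass $O(e^{-c\lambda})$ outside $K$. This proves (ii). □

Define the operators
$$\mathcal L_1g=\sum_ia_i\,\partial_ig\cdot F_i,\qquad \mathcal L_2g=\frac12\sum_{i,j}a_ia_j\,\partial_{ij}g\cdot\partial_{ij}f+\mathcal L_1\Big(\frac12\sum_ia_i\partial_i^2g\Big).$$

**Lemma 4.5** *Suppose $\|b\|=o(t^p)$ with $p\in\{1,2\}$. Uniformly over $q\in K_{1/4}$ and over $g$ with bounded $C^5$ norm,*
$$\mathbb E_q\big[g(x)\cdot(T(x)-f(q))\big]=t\mathcal L_1g+t^2\mathcal L_2g+o(t^p).$$

**Proof.** For a multi-index $k$, let $\mu_k=\mathbb E_q[(x-q)^k]$ and $M_k=\mathbb E_q[(x-q)^k(T-f(q))]$. The score of $q_i$ is $(x_i-q_i)/(ta_i)$, so
$$M_0=b,\qquad M_{k+e_i}=ta_i\,(\partial_iM_k+k_iM_{k-e_i}+\mu_kF_i).$$
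Thus $M_k$ is the sum of a part that is linear in $b$ and a part that does not involve $b$. By induction, the first part consists of terms $t^j\partial^lb$ with smooth bounded coefficients, where $|l|\le|k|$ and $2j\ge|k|+|l|$.

Since $T$ is bounded, repeated differentiation of the likelihood gives $\|b\|_{C^n}\le C_nt^{-n/2}$. We use the Landau–Kolmogorov inequality on a square,
$$\|b\|_{C^j}\le C\|b\|^{1-j/n}\|b\|_{C^n}^{j/n}.$$
With $n=32$, it yields $|\partial^lb|\le C\|b\|^{7/8}t^{-|l|/2}$ for $|l|\le4$. For $1\le|k|\le4$, the first part of $M_k$ is therefore $O(t^{1/2}\|b\|^{7/8})=o(t^p)$.

The recursion gives the second parts as follows:

- for $k=e_i$, it is $ta_iF_i$;
- for $k=e_i+e_j$, it is $t^2a_i\partial_i(a_jF_j)$;
- for $k=e_i+e_j+e_l$, it is $t^2(\mathbf 1_{i=j}a_ia_lF_l+\mathbf 1_{i=l}a_ia_jF_j+\mathbf 1_{j=l}a_ja_iF_i)+O(t^3)$;
- for $|k|=4$, it is $O(t^3)$.

Substitute these in the fourth order Taylor expansion of $g$ at $q$. The remainder has expectation $O(t^{5/2})$. □

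**Lemma 4.6** *If $\|b\|=o(t)$, then $\nu_\infty$ is a positive multiple of $\nu_*=S^2\,dq/(a_1a_2)$, with the $a_i$ evaluated at the limiting parameters. If $\|b\|=o(t^2)$, then $\eta\to0$ and $\kappa_2\to1$.*

**Proof.** By Eq. (8), we may specify $g$ by choosing the functions $w_i=g\cdot F_i$ freely, and then
$$\mathcal L_1g=S^{-2}\sum_ia_i\,\partial_i(S^2w_i). \tag{13}$$
Let $\chi$ be smooth with compact support inside $K$. Take $w_i=a_{3-i}\chi/S^2$ and $w_{3-i}=0$. Lemmas 4.4 and 4.5 give
$$\int\partial_i\chi\;\frac{a_1a_2}{S^2}\,d\nu_\infty=0,\qquad i=1,2.$$
So $(a_1a_2/S^2)\nu_\infty$ is a multiple of Lebesgue measure. This is the first claim.

Now suppose $\|b\|=o(t^2)$. For each member of the sequence, take
$$w_1=a_2\,\partial_2\chi/S^2,\qquad w_2=-a_1\,\partial_1\chi/S^2.$$
Then $\mathcal L_1g=0$ identically. Lemmas 4.4 and 4.5 give $\int\mathcal L_2g\,d\nu_*=0$ in the limit.

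By Eq. (13), the second term of $\mathcal L_2g$ integrates to zero against $\nu_*$. We integrate the first term by parts twice. Eq. (8) gives $S^2\partial_{ij}f=2f-e_i-e_j$, and so
$$\partial_i^2(a_iS^2\partial_i^2f)=\Big(-2Sa_i''+4a_i'-\frac{4a_i}S\Big)F_i,\qquad \partial_{12}(S^2\partial_{12}f)=-\frac{2(F_1+F_2)}S.$$
The result is
$$0=\int(\psi_1\partial_2\chi-\psi_2\partial_1\chi)\,dq,\qquad \psi_i=-\frac{a_i''}S+\frac{2a_i'}{S^2}-\frac{2(a_1+a_2)}{S^3}.$$
Since $\chi$ is arbitrary, $\partial_2\psi_1-\partial_1\psi_2$ vanishes on $K$. On the other hand,
$$\begin{aligned}\partial_2\psi_1-\partial_1\psi_2&=\frac{a_1''-a_2''}{S^2}-\frac{2(a_1'-a_2')}{S^3}\\&=-\frac2{S^3}\Big[(1+\eta)(1-\kappa_2)+\eta(1+\kappa_2)(q_2-q_1)\Big].\end{aligned} \tag{14}$$
This vanishes on an open set only if the limiting parameters are $\eta=0$ and $\kappa_2=1$. □

**Proposition 4.3** *Let $m\ge2$, $\alpha\ge1/2$, and $N=N_1\le N_2\le2N$. There are an absolute constant $c>0$ and a constant $c_\alpha>0$, depending only on $\alpha$, such that:*

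*i. Every product prior has $B(\Pi)\ge c\,\varepsilon$.*

*ii. Every prior has $B(\Pi)\ge c_\alpha/N^2$.*

*iii. If $N_2=2N$, every prior has $B(\Pi)\ge c\,\varepsilon^2/\min(m,H)$.*

**Proof.** *Two states.* We prove the bounds for $\|b\|$, which is at most $B(\Pi)$. If a bound fails, there is a sequence with $\|b\|=o(\varepsilon)$ in case (i), or $\|b\|=o(\varepsilon^2)$ in cases (ii) and (iii). We may assume that $(\eta,\kappa_2)$ converges.

First, $\lambda\to\infty$. Indeed, for complex $q$ the coordinates of the polynomial $\mathbb E_q[T]$ are bounded by $\exp(2\sum_i\lambda_i|q_i|)$. If $\lambda$ were bounded along a subsequence, Montel's theorem would give an entire function equal to $f$ on $K_{1/4}$. This is impossible, since $f$ has poles. As $\lambda=N/(H-1)$ and $H\ge2$, it follows that $\varepsilon$ and $t$ have the same order.

In case (i), $\nu_\infty$ is a vague limit of product measures on a square, so it is a product measure. This contradicts Lemma 4.6, because $\partial_{12}\log S\ne0$. In case (ii), $\eta$ is fixed and positive. In case (iii), $\kappa_2=1/2$. Both contradict the second part of Lemma 4.6.

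*More states.* Write $B=B(\Pi)$ and $\mathcal A=\{1,2\}$. Consider true chains in which $\mathcal A$ is closed and all other states are absorbing. For their data, the likelihood of a matrix $P$ factors. One factor is the two-state likelihood of $P^{\mathcal A}_{ij}=P_{ij}/(P_{i1}+P_{i2})$. The other is
$$\prod_{i\in\mathcal A}(P_{i1}+P_{i2})^{N_i}\prod_{j\notin\mathcal A}P_{jj}^{N_j},$$
which does not depend on the data. Absorbing it into $\Pi$ shows that the posterior of $P^{\mathcal A}$ comes from a fixed two-state prior $\Pi'$. If $\Pi$ is a product prior, so is $\Pi'$.

For a posterior draw $P$ and $i\in\mathcal A$, let $\pi_{ij}$ be the probability that the chain leaves $\mathcal A$ by time $\tau$, with first exit to $j$. Let $\pi_i=\sum_j\pi_{ij}$. Coupling the chains until the exit gives $|V_i(P)-V_i(P^{\mathcal A})|\le\pi_i$. With $\mathcal E$ denoting the average over both the data and the posterior, the bias of $\Pi'$ at $i$ is therefore at most $B+\mathcal E\pi_i$.

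For $j\notin\mathcal A$, let $\gamma_j$ be the probability of reaching $\mathcal A$ from $j$ by time $\tau$. The Markov property gives
$$W(i,\mathcal A^c)\ge\frac{\pi_i}H,\qquad W(i,\mathcal A^c)\ge\sum_j\pi_{ij}(1-\gamma_j),\qquad \gamma_j\le W(j,\mathcal A)+\sum_{i\in\mathcal A}W(i,\mathcal A^c).$$
The true values of $W(i,\mathcal A^c)$ and $W(j,\mathcal A)$ are zero. Taking indicator rewards, their $\mathcal E$-averages are at most $B$. Hence $\mathcal E\gamma_j\le3B$ and $\mathcal E\max_j\gamma_j\le mB$, and so
$$\mathcal E\pi_i\le\min(H,m+1)\,B.$$
The two-state bounds for $\Pi'$ now give (ii) and (iii).

For a product prior, $\pi_{ij}$ and $\gamma_j$ are independent under $\mathcal E$, since they depend on disjoint sets of rows. So $(1-3B)\,\mathcal E\pi_i\le B$. Either $B\ge1/6$ or $\mathcal E\pi_i\le2B$, and (i) follows in both cases. □

## 5. Many States

Mannor et al. (2004) argued that correcting the bias is of little use, because the standard deviation is typically larger. Averaging over many states can reverse this comparison. The accumulation mechanism is that of Ritov et al. (2014), and Prop. 4.3 shows that no product prior escapes it.

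**Proposition 5.1** *Let $\alpha\ge1/2$. Suppose the process is known to consist of $n$ disjoint two-state blocks with rewards $(0,1)$, and every state is sampled $N$ times. For every product prior on such processes, there are a true process and a probability vector $w$ such that:*

*i. The posterior mean of $w^\top V$ has absolute bias at least $c\varepsilon$. Its sampling variance and the posterior variance of $w^\top V$ are both at most $1/n$.*

*ii. Under $\Pi_2$, the posterior mean of $w^\top V$ has root mean squared error at most $C\varepsilon^2+n^{-1/2}$.*

**Proof.** In each block, Prop. 4.3(i) supplies a chain and a state with absolute bias at least $c\varepsilon$. At least half of these biases have the same sign. Let $w$ be uniform on the corresponding states.

The data are independent across blocks. The posterior also factors over blocks under either prior, since $D$ does. Each variance is thus that of an average of at least $n/2$ independent variables in $[0,1]$. Prop. 4.2 bounds the bias under $\Pi_2$. □

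By Chebyshev's inequality, central credible intervals of any fixed level from the product prior have coverage tending to zero on these processes as $n\varepsilon^2\to\infty$.

## 6. Concluding Remarks

Under the conditions of Prop. 4.3 and at a fixed discount factor, the least worst-case bias has order $1/N$ over product priors and $1/N^2$ over all priors. For product priors, the dependence on $H$ is determined for every number of states.

For general priors, the dependence on $H$ is determined when $m$ is bounded and $N_2=2N_1$. We do not know whether the factor $\min(m,H)$ in Prop. 4.3(iii) is needed. With equal sample sizes, the obstruction in Eq. (14) fades as $\alpha\to1$, so our argument gives the order in $N$ but not in $H$.

The lower bounds concern the whole value function. They do not rule out a better prior tailored to a single weighted average of it. We have also not treated unknown rewards, random sample sizes along a trajectory, or the cost of computing the posterior under $\Pi_2$. The forest representation suggests a sampling approach to the last question.
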